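\documentclass[10pt,journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{cite}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\GE}{\Gamma_{\!\mathrm E}}
\DeclareMathOperator{\Var}{Var}

\title{Schedule Acquisition in Slotted ALOHA with Permanent Reservations: A Short Proof of the Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slotted ALOHA settles into a collision-free schedule if every node permanently reuses its first successful slot with a common period of $\Gamma_n\ge n$ slots, where $n$ is the population. Dester determined how long this takes when all nodes start without reservations and attempt with probability $p_n\sim c/n$. With a fixed number of spare slots, the acquisition time divided by $n^2$ has a random limit. With a diverging, at most linear number, it concentrates around its mean. We derive both laws from one recursion. Deleting the first successful node and its slots leaves the same protocol with one node fewer and a period one slot shorter. The resulting recursion telescopes and approximates the acquisition time by a weighted sum of independent exponential variables. Under the same startup and access assumptions, the $L^2$ error relative to the mean is $O(1/\log n)$, uniformly in the period. The proof needs no frame analysis or truncation. It also removes the upper bound on the period from the concentration law and gives Gumbel fluctuations when the number of spare slots diverges sublinearly.
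\end{abstract}

\section{Introduction}

Nodes that remember their successful transmissions can turn random access into a periodic schedule without a coordinator \cite{Fang2013,DSC2026}. The price is an initial stretch of collisions and idle slots, whose length is the \emph{acquisition time}. This paper gives a short derivation of its asymptotic behavior for one such protocol.

The protocol is role-protected threshold slotted ALOHA (RP-TSA), introduced by Dester \cite{Dester2026}. Each of $n$ nodes transmits with probability $p_n$ per slot until it first succeeds, and once every $\Gamma_n$ slots afterwards. The two main theorems of \cite{Dester2026} assume $np_n\to c\in(0,\infty)$ and are distinguished by the \emph{slack} $s_n=\Gamma_n-n$. Fixed slack gives a random limit on the scale $n^2$ \cite[Thm.~5]{Dester2026}, and diverging slack with $s_n=O(n)$ gives concentration \cite[Thm.~6]{Dester2026}.

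The difficulty is that reserved slots interrupt contention in a random, changing pattern. The proof in \cite{Dester2026}, the only earlier one known to us, observes a pure-death chain on the unreserved slots and converts its clock into elapsed time one period, or \emph{frame}, at a time. The resulting two-sided error bound is $1+n/s_n$ frames, which is too weak at fixed slack. That case is treated by truncating the contending population, applying a second clock comparison below the truncation level and a stopped one-sided bound above it, and taking an iterated limit. Diverging slack has its own argument, which splits the mean at level $\varepsilon n$ and takes another iterated limit. A frame argument also underlies the $O(n\log n)$ bound of Topbas, Li, and Ceran for a protocol with adaptive access probabilities \cite{Topbas2026}.

We instead delete each reserved slot position from the time axis as soon as it is taken, so that no pattern of reservations ever forms. Deleting and renumbering is a classical device. In the Josephus problem it leads to iterates of $x\mapsto\lceil qx/(q-1)\rceil$; see \cite[Sec.~3.3]{GKP1994} and \cite{Odlyzko1991}. Erd\H{o}s and Jabotinsky studied sieves in which the deletion step varies \cite{Erdos1958}, and Adiceam \emph{et al.} condition on the first elimination in a different, randomized Josephus process \cite{Adiceam2024}. Applying the device to RP-TSA gives the following:

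\begin{itemize}
\item An exact distributional recursion for the acquisition time in slots, valid for every population, slack, and $p_n\in(0,1)$.
\item One approximation by exponential variables that, under $np_n\to c$, is uniform in the slack. Both theorems of \cite{Dester2026} follow from it in a few lines.
\item Three extensions under the same assumption: convergence of all moments at fixed slack, concentration for every diverging slack, and a Gumbel limit for diverging sublinear slack.
\end{itemize}

The two laws, their constants, and the weighted geometric sum in \eqref{eq:sandwich} are due to \cite{Dester2026}, but no result of that paper is used in our proofs. As in its main theorems, reservations are permanent and no node holds one initially.

\section{Network Model and Protocol}
\label{sec:model}

\subsection{RP-TSA on the collision channel}

There are $n$ nodes, each with an unlimited supply of packets, and slots are numbered $1,2,\ldots$. A transmission succeeds if and only if it is alone in its slot, and its sender learns the outcome. The parameters are an integer slack $s_n\ge0$, the period $\Gamma_n=n+s_n$, and a probability $p_n\in(0,1)$.

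Every node is initially \emph{contending}: it transmits in each slot according to an independent coin of bias $p_n$. A node whose first success occurs in slot $t$ becomes \emph{scheduled}. From then on it transmits exactly in slots $t+\Gamma_n,t+2\Gamma_n,\ldots$, whatever their outcomes. The residue of $t$ modulo $\Gamma_n$ is its \emph{phase}.

\subsection{Acquisition time}

A contending node cannot succeed while a scheduled node transmits, so the phases of scheduled nodes are distinct. The schedule is therefore complete and collision-free once the last contending node succeeds. The acquisition time $\tau_n$ is the index of that slot. It equals the count of completed slots used in \cite{Dester2026}.

Throughout, $E_1,E_2,\ldots$ are independent exponential variables of mean one, $h_j^{(r)}=\sum_{i=1}^j i^{-r}$, and $h_j=h_j^{(1)}$. We write $\|X\|_k=(\E|X|^k)^{1/k}$ for integer $k\ge1$, so that $\|E_m\|_k=(k!)^{1/k}\le k$.

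\section{Exact Finite-Population Recursion}
\label{sec:recursion}

Fix $n$ and abbreviate $s=s_n$, $p=p_n$. For $1\le m\le n$, let \emph{system $m$} be the protocol with $m$ nodes, period $m+s$, and this same probability $p$. Thus $\tau_n$ is the acquisition time of system $n$. Exactly one of $m$ contending nodes transmits in a slot with probability
\[
 g_m=mp(1-p)^{m-1}\in(0,1).
\]

\subsection{Deleting the first reserved phase}

\begin{lemma}[Phase deletion]
\label{lem:deletion}
Let $G_1,\ldots,G_n$ be independent, with $G_m$ geometric on $\{1,2,\ldots\}$ with parameter $g_m$. Put $R_1=G_1$ and, for $2\le m\le n$,
\begin{equation}
 R_m=G_m-1+\left\lceil\frac{m+s}{m+s-1}\,R_{m-1}\right\rceil.
 \label{eq:recursion}
\end{equation}
Then $R_m$ has the law of the acquisition time of system $m$.
\end{lemma}

\begin{IEEEproof}
A lone node succeeds at its first attempt, which settles $m=1$. Let $m\ge2$ and $d=m+s-1$. The first success in system $m$ occurs in a slot $G$ that is geometric with parameter $g_m$. The winner then occupies slots $G+j(d+1)$, $j\ge1$, in which no reservation is gained or lost. Delete these slots, the first $G$ slots, and the winner. The retained slots form blocks of $d$ separated by single deleted slots, so the $r$th retained slot has original index
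\begin{equation}
 G+r+\lceil r/d\rceil-1=G-1+\lceil(d+1)r/d\rceil.
 \label{eq:renumber}
\end{equation}
Adding $d$ to $r$ adds the period $d+1$ to this index. A reservation made in retained slot $r$ therefore recurs in retained slots $r+d,r+2d,\ldots$. The other $m-1$ nodes are all contending after slot $G$. Given $G$ and the winner, their coins in the retained slots are still independent with bias $p$. On the retained slots they consequently run system $m-1$, independently of $G$. Substituting its acquisition time for $r$ in \eqref{eq:renumber} completes the induction.
\end{IEEEproof}

Divide \eqref{eq:recursion} by $m+s$ and use $x\le\lceil x\rceil\le x+1$:
\[
 \frac{G_m-1}{m+s}\le\frac{R_m}{m+s}-\frac{R_{m-1}}{m+s-1}\le\frac{G_m}{m+s}.
\]
The middle terms telescope. Since $R_1=G_1$, we obtain
\begin{equation}
 \sum_{m=1}^n\frac{G_m-1}{m+s}\le\frac{R_n}{\Gamma_n}\le\sum_{m=1}^n\frac{G_m}{m+s}
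 \label{eq:sandwich}
\end{equation}
for every $s\ge0$. The right-hand sum is the weighted work of \cite{Dester2026}. No further property of the protocol is needed.

\subsection{From geometric to exponential variables}

Define
\begin{equation}
 Z_n=\frac{\Gamma_n}{p_n}\sum_{m=1}^n\frac{E_m}{m(m+s_n)},
 \qquad \beta_n^\star=\E Z_n,
 \label{eq:Z}
\end{equation}
and put $A_n=(1-p_n)^{-n}$ and $L_n=\sum_{m=1}^n(m+s_n)^{-1}$.

\begin{proposition}[Approximation at every slack]
\label{prop:approx}
The acquisition time $\tau_n$ can be realized as a function of $E_1,\ldots,E_n$ so that, for every integer $k\ge1$,
\begin{equation}
 \|\tau_n-Z_n\|_k\le(k+1)A_n\Gamma_nL_n.
 \label{eq:approx}
\end{equation}
If $np_n\to c\in(0,\infty)$, then for each fixed $k$, uniformly in the slack,
\begin{equation}
 \|\tau_n-Z_n\|_k=O(\beta_n^\star/\log n).
 \label{eq:uniform}
\end{equation}
\end{proposition}

\begin{IEEEproof}
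We use the standard construction of a geometric variable by rounding an exponential one. Set $\lambda_m=-\log(1-g_m)$ and $G_m=\lceil E_m/\lambda_m\rceil$, so that $\Pp\{G_m>j\}=(1-g_m)^j$. By Lemma~\ref{lem:deletion} we may take $\tau_n=R_n$. Since $G_m-1\le E_m/\lambda_m\le G_m$, the sum $\sum_{m\le n}E_m/(\lambda_m(m+s))$ also lies between the two bounds in \eqref{eq:sandwich}. It is therefore within $L_n$ of $\tau_n/\Gamma_n$.

The inequalities $g_m\le\lambda_m\le g_m/(1-g_m)$ give $-1\le1/\lambda_m-1/g_m\le0$, while Bernoulli's inequality gives
\[
 0\le\frac1{g_m}-\frac1{mp}=\frac{1-(1-p)^{m-1}}{g_m}\le\frac{mp}{g_m}\le A_n.
\]
As $A_n\ge1$, we have $|1/\lambda_m-1/(mp)|\le A_n$, and hence
\[
 |\tau_n-Z_n|\le\Gamma_n\sum_{m=1}^n\frac{1+A_nE_m}{m+s}.
\]
Taking norms proves \eqref{eq:approx}.

Both $1/m$ and $1/(m+s)$ decrease in $m$. Chebyshev's sum inequality, $\sum x_m\sum y_m\le n\sum x_my_m$ for two decreasing sequences of length $n$, thus yields
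\[
 \Gamma_nL_n\le\frac{n\Gamma_n}{h_n}\sum_{m=1}^n\frac1{m(m+s)}=\frac{np}{h_n}\,\beta_n^\star.
\]
If $np_n\to c$, then $A_n\to e^c$, and \eqref{eq:uniform} follows.
\end{IEEEproof}

\section{Slack-Dependent Acquisition Laws}
\label{sec:laws}

By \eqref{eq:uniform}, first-order questions about $\tau_n$ are questions about the explicit sum $Z_n$. Theorems~\ref{thm:fixed} and~\ref{thm:diverging} contain Theorems~5 and~6 of \cite{Dester2026}, respectively. All statements refer to the protocol and startup of Section~\ref{sec:model}.

\subsection{Fixed slack: a random limit}

For an integer $s\ge0$ and $c>0$, let
\[
 T_s=\sum_{m=1}^\infty\frac{E_m}{cm(m+s)}.
\]
The terms have summable $L^k$ norms for each $k$, which gives convergence both almost surely and in $L^k$.

\begin{theorem}[Fixed slack]
\label{thm:fixed}
Let $s_n\to s\in\{0,1,\ldots\}$ and $np_n\to c\in(0,\infty)$. Then $\tau_n/n^2$ converges to $T_s$ in distribution and with all positive integer moments. In particular, its mean and variance converge to those of $T_s$. These are
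\begin{equation}
 \E T_0=\frac{\pi^2}{6c},\qquad \Var(T_0)=\frac{\pi^4}{90c^2},
 \label{eq:moments0}
\end{equation}
and, for $s\ge1$,
\begin{equation}
 \E T_s=\frac{h_s}{cs},\quad
 \Var(T_s)=\frac{\pi^2/3-h_s^{(2)}-2h_s/s}{c^2s^2}.
 \label{eq:moments}
\end{equation}
For $u\ge0$, put $a,b=(s\pm\sqrt{s^2-4u/c})/2$. With $\GE$ denoting the gamma function,
\begin{equation}
 \E e^{-uT_s}=\frac{\GE(1+a)\GE(1+b)}{\GE(1+s)}.
 \label{eq:laplace}
\end{equation}
The numerator equals $|\GE(1+a)|^2$ when $4u/c>s^2$. For $s=0$ the transform is $\pi\sqrt{u/c}/\sinh(\pi\sqrt{u/c})$, read as one at $u=0$.
\end{theorem}

Here $Z_n/n^2$ is a partial sum of $T_s$, up to a factor tending to one. Appendix~\ref{app:fixed} records this and evaluates the constants.

\subsection{Diverging slack: concentration}

\begin{theorem}[Diverging slack]
\label{thm:diverging}
Let $s_n\to\infty$ and $np_n\to c\in(0,\infty)$. Then $\tau_n/\beta_n^\star\to1$ in $L^2$. Moreover,
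\begin{equation}
 \beta_n^\star\sim
 \begin{dcases}
 \frac{n^2\log s_n}{cs_n}, & s_n/n\to0,\\
 \frac{1+\theta}{c\theta}\,n\log n, & s_n/n\to\theta\in(0,\infty),\\
 \frac1c\,n\log n, & s_n/n\to\infty.
 \end{dcases}
 \label{eq:scales}
\end{equation}
In each case $\E\tau_n$ is asymptotic to the displayed expression, and the ratio of $\tau_n$ to it tends to one in probability.
\end{theorem}

When the slack diverges, no single term carries a fixed share of $\E Z_n$, and the sum concentrates. Appendix~\ref{app:diverging} gives the variance computation. The hypothesis of \cite{Dester2026} that $\Gamma_n/n$ be bounded is not needed.

\subsection{Sublinear slack: fluctuations}

The next statement is a by-product of \eqref{eq:approx} and plays no part in the proofs of the two theorems. Let $\gamma$ be Euler's constant.

\begin{proposition}[Gumbel limit]
\label{prop:gumbel}
Let $s_n\to\infty$, $s_n=o(n)$, and $np_n\to c\in(0,\infty)$. For every real $x$,
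\[
 \Pp\left\{\frac{p_ns_n}{\Gamma_n}(\tau_n-\beta_n^\star)+\gamma\le x\right\}\to\exp(-e^{-x}).
\]
\end{proposition}

\begin{IEEEproof}
Write $s=s_n$. Since $p_nsL_n\le p_ns\log(1+n/s)\to0$, bound \eqref{eq:approx} allows us to replace $\tau_n$ by $Z_n$. Now
\[
 \frac{p_ns}{\Gamma_n}(Z_n-\beta_n^\star)
 =\sum_{m=1}^n\frac{E_m}{m}-h_n-\sum_{m=1}^n\frac{E_m-1}{m+s}.
\]
The last sum is centered, with variance at most $1/s\to0$. The first has the law of $\max_{m\le n}E_m$, by R\'enyi's representation of exponential order statistics \cite{Renyi1953}. For large $n$ it is thus at most $x+\log n$ with probability $(1-e^{-x}/n)^n$, which tends to $\exp(-e^{-x})$. Finally, $h_n-\log n\to\gamma$.
\end{IEEEproof}

\section{Numerical Check}

Taking expectations in \eqref{eq:sandwich} brackets the mean at every finite population:
\[
 \Gamma_n\sum_{m=1}^n\frac{1/g_m-1}{m+s_n}\le\E\tau_n\le\Gamma_n\sum_{m=1}^n\frac{1/g_m}{m+s_n}.
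\]
For $n=32$ and $p_n=1/\Gamma_n$, the brackets, rounded outward, are $[1618,1749]$ at $\Gamma_n=32$ and $[430,475]$ at $\Gamma_n=64$. They contain the simulated means $1676$ and $453$ reported in \cite[Table~IV]{Dester2026}. We ran no new simulations.

\section{Conclusion}

After its first reserved phase is deleted, RP-TSA is a smaller copy of itself with the same slack. This gives a telescoping recursion for the acquisition time and, when $np_n\to c$, one exponential approximation for every slack. The fixed-slack law is then the convergence of a series, and the diverging-slack law is a variance bound. The deletion step depends on reservations being permanent, and \eqref{eq:approx} is too coarse to identify the fluctuations at linear slack.

\appendices

\section{Proof of Theorem~\ref{thm:fixed}}
\label{app:fixed}

For large $n$ the integer $s_n$ equals $s$, and
\[
 \frac{Z_n}{n^2}=\frac{c\,\Gamma_n}{n^2p_n}\sum_{m=1}^n\frac{E_m}{cm(m+s)}\longrightarrow T_s
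\]
in every $L^k$, because the prefactor tends to one. In particular $\beta_n^\star=O(n^2)$. By \eqref{eq:uniform}, the realization in Proposition~\ref{prop:approx} satisfies $\tau_n/n^2\to T_s$ in every $L^k$. This proves all the convergence claims.

The constants are evaluated as in \cite{Dester2026}. With $w_m=1/(m(m+s))$, independence gives $\E T_s=c^{-1}\sum w_m$ and $\Var(T_s)=c^{-2}\sum w_m^2$. For $s=0$ these sums are $\pi^2/6$ and $\pi^4/90$, which is \eqref{eq:moments0}. For $s\ge1$, summing the identities
\[
 sw_m=\frac1m-\frac1{m+s},\quad
 s^2w_m^2=\frac1{m^2}+\frac1{(m+s)^2}-2w_m
\]
gives \eqref{eq:moments}. Since $a+b=s$ and $ab=u/c$,
\[
 \E e^{-uT_s}=\prod_{m\ge1}\frac1{1+uw_m/c}=\prod_{m\ge1}\frac{m(m+s)}{(m+a)(m+b)}.
\]
Gauss's formula \cite[Sec.~5.8]{DLMF} states that
\[
 \GE(1+z)=\lim_{N\to\infty}N^z\prod_{m=1}^N\frac{m}{m+z},\qquad \operatorname{Re}z\ge0.
\]
Apply it with $z=a,b,s$. The powers of $N$ cancel, leaving \eqref{eq:laplace}. If $4u/c>s^2$, then $b=\bar a$, so the two factors in the numerator are conjugate. If $s=0$, then $a,b=\pm\mathrm iy$ with $y=\sqrt{u/c}$, and the reflection formula \cite[Sec.~5.5]{DLMF} gives $\GE(1+\mathrm iy)\GE(1-\mathrm iy)=\pi y/\sinh(\pi y)$.

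\section{Proof of Theorem~\ref{thm:diverging}}
\label{app:diverging}

Write $s=s_n$. Partial fractions in \eqref{eq:Z} give $\beta_n^\star=\Gamma_n\ell_n/(p_ns)$, where
\[
 \ell_n=h_n+h_s-h_{n+s}=\log\frac{ns}{n+s}+O(1).
\]
Since $ns/(n+s)\ge\min\{n,s\}/2$, we have $\ell_n\to\infty$. By independence,
\[
 \Var\!\left(\frac{Z_n}{\beta_n^\star}\right)
 =\frac1{\ell_n^2}\sum_{m=1}^n\frac{s^2}{m^2(m+s)^2}\le\frac{\pi^2}{6\ell_n^2}\to0.
\]
Thus $Z_n/\beta_n^\star\to1$ in $L^2$, and \eqref{eq:uniform} gives the same for $\tau_n/\beta_n^\star$. Convergence in probability and of the mean follow.

For \eqref{eq:scales}, use $1/p_n\sim n/c$. If $s/n\to0$, then $\Gamma_n\sim n$ and $\ell_n\sim\log s$. In the other two cases $\ell_n\sim\log n$, and $\Gamma_n/s$ tends to $(1+\theta)/\theta$ and to $1$, respectively.

\begin{thebibliography}{10}

\bibitem{Fang2013}
M.~Fang, D.~Malone, K.~R. Duffy, and D.~J. Leith, ``Decentralised learning MACs for collision-free access in WLANs,'' \emph{Wireless Netw.}, vol.~19, no.~1, pp.~83--98, 2013.

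\bibitem{DSC2026}
P.~S. Dester, R.~D. Souza, and P.~Cardieri, ``Analysis of the 1-persistent age threshold slotted ALOHA,'' \emph{IEEE Commun. Lett.}, vol.~30, pp.~1066--1070, 2026.

\bibitem{Dester2026}
P.~S. Dester, ``Collision-free schedule acquisition through slotted ALOHA: Scaling laws and fluctuations,'' arXiv:2609.09934, 2026.

\bibitem{Topbas2026}
A.~Topbas, A.~Li, and E.~T. Ceran, ``Self-adaptive threshold ALOHA,'' arXiv:2609.14800, 2026.

\bibitem{GKP1994}
R.~L. Graham, D.~E. Knuth, and O.~Patashnik, \emph{Concrete Mathematics}, 2nd~ed. Reading, MA, USA: Addison-Wesley, 1994.

\bibitem{Odlyzko1991}
A.~M. Odlyzko and H.~S. Wilf, ``Functional iteration and the Josephus problem,'' \emph{Glasgow Math. J.}, vol.~33, no.~2, pp.~235--240, 1991.

\bibitem{Erdos1958}
P.~Erd\H{o}s and E.~Jabotinsky, ``On sequences of integers generated by a sieving process. I, II,'' \emph{Nederl. Akad. Wetensch. Proc. Ser. A}, vol.~61, pp.~115--128, 1958.

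\bibitem{Adiceam2024}
F.~Adiceam, S.~Robertson, V.~Shirandami, and I.~Tsokanos, ``Randomisation in the Josephus problem,'' arXiv:2403.18110, 2024.

\bibitem{Renyi1953}
A.~R\'enyi, ``On the theory of order statistics,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~4, pp.~191--231, 1953.

\bibitem{DLMF}
\emph{NIST Digital Library of Mathematical Functions}. [Online]. Available: \url{https://dlmf.nist.gov/}

\end{thebibliography}

\end{document}
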